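# The Cost of Allocating All at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who targets scarce resources with predictions can spend the budget on one date or spread it over time. Shirali, Procaccia and Abebe (2025) study both options in a model where predictions improve while vulnerable individuals fail out of the population. We determine, up to constant factors, how much welfare separates the two options, and more generally how much is lost by allocating on only $m$ dates. For arbitrary populations, we find the worst-case loss at every horizon $T$ and every budget. When the budget is very scarce, the best $m$ dates can secure only an $O(m/T)$ fraction of the optimum. The matching upper bound comes from one set of dates that works for all populations. For the $G$-decaying populations of the original work, where smaller $G$ means greater inequality, the worst-case loss over all horizons and budgets is a factor $\Theta(1+(G/(m^2\ln G))^{1/3})$. Thus one date suffices for a constant fraction of the optimum under high inequality, and in general $\Theta(\sqrt{G/\ln G})$ dates are necessary and sufficient.

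## 1 Introduction

Early warning systems for dropout, eviction and illness update their predictions continually. The programs that act on these predictions often run on a few fixed dates, because each round requires staff and administration. An individual who is identified just after one round may fail before the next.

Shirali, Procaccia and Abebe (2025), henceforth SPA, give a model in which this loss can be measured. They bound the best date for a *one-time* allocation, and they characterize and compute the best *over-time* allocation. In their experiments the two respond similarly to the budget and to inequality. Their results do not compare the welfare of the two, so they leave open how far one-time allocation can be improved. We ask:

1. *Horizon and budget:* How much can a planner lose by using only $m$ dates, even if these are chosen with full knowledge of the population?
2. *Inequality:* Does high inequality, which favors acting early, also make it safe to act rarely?

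For a budget that covers a fraction $b$ of the population, two immediate bounds on the welfare ratio are $1/b$ and $1+T/m$. We know of no earlier bound beyond these. We show that the worst-case ratio has order $1+\min\{1/b,\Phi/m\}$ for an explicit function $\Phi(T,b)$. This function is of order $\ln T$ for a fixed budget, $\ln T\ln\ln T$ when $b=1/T$, and $T$ when $b\le T^{-T}$. In the last regime, no method of compressing an over-time allocation into $m$ dates beats keeping its $m$ best dates by more than a constant factor in the worst case.

We then show that inequality limits the loss regardless of horizon and budget. Over $G$-decaying populations, the worst-case ratio between over-time and one-time allocation is $\Theta((G/\ln G)^{1/3})$. Both the exponent and the logarithm are tight.

Both lower bounds come from one construction. It produces a population in which the planner keeps identifying vulnerable individuals, but each remains reachable only briefly.

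Appendix B discusses related work and the origin of the tools we use.

## 2 Model and preliminaries

We use the model of SPA with fully effective treatments, in the limit of many individuals. Appendix A collects our conventions.

**Population and observations.** Each individual has a failure probability $p$ drawn from a known prior $\mathcal P$ with $\Pr(p>0)>0$. At each step, an active individual emits a signal distributed as $\mathrm{Ber}(\tilde p)$, where $\tilde p=1-(1-p)^\gamma$ and $\gamma\ge1$ is fixed. Note that $p\le\tilde p\le\gamma p$. Let $y^t$ count the positive signals up to time $t$.

Let $F\in\{1,\dots,T\}$ be the last step at which the individual is active if left untreated, so that $\Pr(F\ge t\mid p)=(1-p)^{t-1}$. For convenience, signals are drawn for all $T$ steps, independently of $F$ given $p$. Treating an active individual at time $t$ yields utility
$$u^t(p)=1-(1-p)^{T-t}.$$
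We also use the *hazard* $\lambda=-\ln(1-p)$. If $\lambda\ge1/T$ and $t\le T/2$, then $u^t(p)\ge1/3$.

**Policies and calendars.** A *policy* is a randomized stopping time $\tau\in\{1,\dots,T-1\}\cup\{\infty\}$ of the signals. The individual is treated at time $\tau$ if still active. Per member of the initial population,
$$\mathrm{cost}(\tau)=\Pr(\tau\le F),\qquad W(\tau)=\Pr(\tau\le F<T).$$
The budget is $b=B/N$, for $B$ treatments and $N$ individuals.

A *calendar* is a set $D$ of dates. Let $\mathrm{OPT}(D)$ be the largest welfare of a policy with values in $D\cup\{\infty\}$ and cost at most $b$. Write $\mathrm{OPT}$ when all dates are allowed, and let $\mathrm{OPT}_m=\max_{|D|\le m}\mathrm{OPT}(D)$. Then $\mathrm{OPT}_1$ and $\mathrm{OPT}$ are the one-time and over-time optima of SPA. We study
$$\rho_m=\mathrm{OPT}/\mathrm{OPT}_m .$$

**Three elementary facts.** First, a policy can be applied to a random fraction of the population. For a policy $\tau$ on $D$, this gives
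$$\mathrm{cost}(\tau)\le2b+3W(\tau)\quad\Longrightarrow\quad \mathrm{OPT}(D)\ge\tfrac15\min\{W(\tau),b\}.\tag{1}$$
Second, a policy can be split according to its dates, so
$$\min\{1,m/|D|\}\cdot\mathrm{OPT}(D)\le \mathrm{OPT}_m\le m\cdot\mathrm{OPT}_1.\tag{2}$$
Third, a lottery at time 1 earns $b\Pr(F<T)\ge b\cdot\mathrm{OPT}$. Hence $\rho_m\le1/b$, and we may assume $b\le1/4$ throughout.

## 3 The role of horizon and budget

In this section the prior is arbitrary. Informally, the number of dates a planner needs is governed by the number of positive signals it must see before it can afford to act.

Let $L=\ln(1/b)$, and define $K\ge2$ by $K\ln K=L$. Set
$$\Phi(T,b)=\begin{cases}T,&T\le2K,\\[2pt] \ln T+L\ln\dfrac{\ln T}{\ln K},&T>2K.\end{cases}$$

**Theorem 3.1 (Price of few dates).** *For all $T\ge2$, $b\le1/4$ and $m\ge1$,*
$$\sup_{\mathcal P}\rho_m=\Theta\Big(1+\min\Big\{\frac1b,\ \frac{\Phi(T,b)}m\Big\}\Big),$$
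*with constants that depend only on $\gamma$.*

The lower bound allows the dates to depend on the prior. The upper bound follows from a calendar that does not.

**Theorem 3.2 (A universal calendar).** *For all $T\ge2$ and $b\le1/4$, there is an explicit calendar $D$ of $O(\Phi(T,b))$ dates such that $\mathrm{OPT}(D)\ge\mathrm{OPT}/14$ for every prior.*

We next describe the main steps. The proofs are in Appendix D.

### 3.1 A calendar for every population

Individuals with $p\le1/T$ rarely collect more than a constant multiple of
$$k(t)\approx 1+\frac{L}{\ln(KT/t)}$$
positive signals by time $t$. The planner can therefore afford to screen at this threshold at times $1,2,4,\dots$.

Screening catches individuals with $p\gtrsim k(t)/t$ with constant probability. Everyone else is likely to survive a delay of order $t/k(t)$. Hence about $k(t)$ dates between $t$ and $2t$ suffice, and summing over these intervals gives $\Phi$.

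### 3.2 Populations that need many dates

A simple population accounts for the term $\ln T$.

**Example 3.3.** Let $T\ge4$ and $n=\lfloor\log_2T\rfloor-1$. Put mass $b/n$ on each of $p_i=2^{-i}$ for $i=1,\dots,n$, and put the remaining mass on $p=0$.

Treating everyone at their first positive signal costs at most $b$. It earns $\Omega(b)$, because type $p_i$ has constant probability that $y^{2^i}\ge1$ and $2^i\le F<2^{i+1}$.

Now take any feasible policy on $m$ dates. The mass at $p=0$ forces it to treat the all-zero signal sequence with probability at most $2b$. Such treatments earn at most $2b^2$. Its other treatments at any date $t$ earn at most
$$\frac bn\sum_i\gamma tp_i(1-p_i)^{t-1}=O(b/n).$$
Therefore $\rho_m\gtrsim\min\{1/b,(\ln T)/m\}$.

For the rest of $\Phi$, we let the low-risk majority emit occasional positive signals. This forces the planner to wait for many signals. A vulnerable individual who reaches $k$ signals at time $t$ then survives for only about $t/k$ more steps.

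The difficulty is to weight the vulnerable types so that they cross the planner's threshold at a steady rate. Their crossing probabilities differ by exponential factors, and the threshold moves with time. We resolve this with an exact factorization of the likelihood (Lemma C.2), which gives the correct weight for each type up to a constant. Under these weights, every single date reaches a vulnerable mass of $O(1)$ (Lemma C.3). An over-time policy reaches a mass of order $L\ln(\ln T/\ln K)$ (Lemma C.4).

## 4 The role of inequality

We now restrict the prior using the measure of inequality introduced by SPA.

**Definition 4.1 (SPA).** A prior with density $f$ is *$G$-decaying* if $-Gf(p)/(1-p)\le f'(p)\le0$. Equivalently, $\ln f$ has slope in $[-G,0]$ as a function of the hazard.

Smaller $G$ means greater inequality, and the uniform prior is $0$-decaying.

**Theorem 4.2 (Price of few dates under inequality).** *For all $G\ge2$ and $m\ge1$, the supremum of $\rho_m$ over all horizons, budgets and $G$-decaying priors is*
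$$\Theta\Big(1+\Big(\frac{G}{m^2\ln G}\Big)^{1/3}\Big),$$
*with constants that depend only on $\gamma$.*

Two bounds compete here. Let $k$ be the smallest threshold on $y^t$ that the planner can afford near the middle of the horizon.

- If $k$ is large, the marginal recipient is already at substantial risk. One date then loses a factor of only $O(1+G/(kT))$.
- If $k$ is small, those who pass the threshold survive for a while. Then $O(\sqrt{kT/\ln G})$ dates suffice.

Balancing the two gives the cube root. The logarithm appears because, under a non-increasing density, individuals with hazard well above $1/\ln T$ never justify frequent dates (Lemma C.6). For the lower bound, we show that the weights of Section 3.2 decrease in the hazard below this same scale. They can therefore be used in a $G$-decaying prior.

## 5 Discussion

Our results mark the limits of one-time allocation as a substitute for over-time allocation. Under high inequality it achieves a constant fraction of the optimum at every horizon and budget. Without such a condition, its share can be as small as $O(1/T)$.

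These are worst-case statements about orders of growth. We have not optimized constants, and the largest gaps require very scarce budgets. We also assume a known prior, a large population and fully effective treatments. Natural next questions are the number of dates needed for a $1-\varepsilon$ fraction of the optimum, and the corresponding bounds for the wider class of utilities in SPA.

## References

- R. AlHamidi, R. Khanbayov, E. Serpedin and H. Kurban. Waiting buys exactly two moments: Endogenous identification in prediction-driven allocation. arXiv:2610.23830, 2026.
- H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 1952.
- B. Dean, M. Goemans and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 2008.
- U. Fischer-Abaigar, C. Kern and J. C. Perdomo. The value of prediction in identifying the worst-off. arXiv:2501.19334, 2025.
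- R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- J. C. Perdomo. The relative value of prediction in algorithmic decision making. *ICML*, 2024.
- S. Pocock. Group sequential methods in the design and analysis of clinical trials. *Biometrika*, 1977.
- A. Shirali, R. Abebe and M. Hardt. Allocation requires prediction only if inequality is low. *ICML*, 2024.
- A. Shirali, A. Procaccia and R. Abebe. The hidden cost of waiting for accurate predictions. *ICLR*, 2025. arXiv:2503.00650.
- A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.

## A Notational conventions

The symbols $\lesssim,\gtrsim,\asymp$ and the positive constants $c,C$ depend only on $\gamma$. We use the following notation.

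| Symbol | Meaning |
|---|---|
| $z(\lambda)=1-e^{-\gamma\lambda}$ | Signal rate at hazard $\lambda$ |
| $\Pr_x$ | Law of independent $\mathrm{Ber}(x)$ signals |
| $\mathrm{Bin}_x(t,y)$ | $\binom ty x^y(1-x)^{t-y}$ |
| $\mathrm{cost}_\nu,\ W_\nu$ | Cost and welfare integrated against a measure $\nu$ on types |
| $J$ | $\lfloor\log_2T\rfloor-1$, so that $T/4<2^J\le T/2$ |

Given $y^t$, the order of the first $t$ signals is uniform. Thus $\Pr(\tau=t\mid y^t=y)$ does not depend on the individual's type.

For fixed $T$ and $b$, $\mathrm{OPT}(D)$ is continuous in the prior. Atoms, and kinks in $\ln f$, can therefore be smoothed out of our examples.

## B Related work

**Timing of allocations.** The model, the two allocation problems and Definition 4.1 are due to SPA. Their Theorem 4.3 bounds the best single date, and their Theorem 5.1 describes the over-time optimum. Our proofs do not rely on either. AlHamidi et al. (2026) study the same model with an unknown prior and bound the regret from choosing the wrong single date. Their benchmark is $\mathrm{OPT}_1$, whose distance from $\mathrm{OPT}$ is our subject.

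**Prediction and allocation.** Perdomo (2024) and Fischer-Abaigar et al. (2025) compare better predictions with larger capacity. Shirali et al. (2024) show that inequality can make coarse targeting competitive with individual prediction. Theorem 4.2 gives a related conclusion for coarse timing.

**Limited adaptivity.** Our question is in the spirit of adaptivity gaps (Dean et al., 2008), group sequential trials (Pocock, 1977) and batched bandits (Perchet et al., 2016), where geometric grids of dates are standard. Here attrition makes geometric grids too coarse when the budget is scarce.

**Tools.** Geometric interpolation between likelihoods goes back to Chernoff (1952), and change of measure at a stopping time to Wald (1945). We also use the fact that $\Pr(\mathrm{Binomial}(n,x)\ge k)\ge1/2$ for every integer $k\le nx$ (Kaas and Buhrman, 1980).

## C Supplementary statements

### C.1 Statements about calendars

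**Lemma C.1.** *Fix positive integers $k_0,\dots,k_J$ and $\bar p\in(0,1]$. Let $\sigma$ be the first time $2^j$, $j\le J$, at which $y^{2^j}\ge k_j$. There is a calendar $D$, independent of the prior, with*
$$|D|\le2J+3+6\sum_{j=0}^J\min\{\bar p\,2^j,k_j\}$$
*and the following property. If $\Pr(p\le1/T,\ \sigma<\infty)\le2b$, then every policy $\tau$ of cost at most $b$ satisfies*
$$\Pr(\tau\le F<T,\ p\le\bar p)\le14\,\mathrm{OPT}(D).$$

*Proof.* Let $I_j=[2^j,2^{j+1})$ for $j<J$, let $I_J=[2^J,T)$, and put $p_j=\min\{\bar p,k_j/2^j\}$. Let $D$ contain every $\lceil1/(2p_j)\rceil$-th date of $I_j$, starting from $2^j$. Add all dates $T-2^i\ge1$. Since $I_j$ has at most $3\cdot2^j$ dates, the size bound holds.

For $t\in I_j$, let $t^+$ be the first date of $D$ with $t^+\ge t$. Then $t^+-t\le1/(2p_j)$ and $T-t^+\ge(T-t)/2$.

Fix $p\le\bar p$. Let $s$ be the first time $2^j$, $j\le J$, with $p2^j\ge k_j$, or $\infty$ if there is none. If $s$ is finite, the binomial median bound gives $\Pr(\sigma\le s\mid p)\ge1/2$. Hence, in either case,
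$$\Pr(s\le\tau\le F<T\mid p)\le2\Pr(\sigma\le F<T\mid p).$$

If $t<s$ and $t\in I_j$, then $p\le p_j$, so $(1-p)^{t^+-t}\ge1/2$. Concavity of the utility in $T-t$ gives $u^{t^+}(p)\ge u^t(p)/2$. Thus
$$\Pr(t\le F<T\mid p)\le4\Pr(t^+\le F<T\mid p).$$

Averaging over $p$ bounds the probability in the lemma by $4W(\tau^+)+2W(\sigma)$. That probability is also at most $b$. The policy $\tau^+$ costs no more than $\tau$, so $W(\tau^+)\le\mathrm{OPT}(D)$. Finally, $\mathrm{cost}(\sigma)\le2b+3W(\sigma)$, because $\sigma$ has utility at least $1/3$ whenever $p>1/T$. By (1), $2\min\{W(\sigma),b\}\le10\,\mathrm{OPT}(D)$. ∎

### C.2 Statements about the hard population

Fix a background signal rate $z_0$. Write $\ell=\ell(\lambda)=\ln(\lambda/z_0)$ and $\beta(t,y)=\mathrm{Bin}_{z_0}(t,y)$.

**Lemma C.2 (Factorization).** *There are constants $c_0,\ell_0>0$ with the following property. On the range $\lambda\le c_0$, $\ell\ge\ell_0$, there are smooth functions $\theta(\lambda),x(\lambda)\in(0,1/2]$ such that every signal history $h$ of length $t$ satisfies*
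$$e^{-\lambda t}\Pr\nolimits_{z(\lambda)}(h)=\Pr\nolimits_{z_0}(h)^{\theta}\,\Pr\nolimits_x(h)^{1-\theta}.\tag{3}$$
*Moreover,*
$$\theta\asymp1/\ell,\qquad x\asymp\lambda,\qquad|\lambda\theta'|\lesssim1/\ell,\qquad\tfrac12\le\frac{d\ln x}{d\ln\lambda}\le2,$$
*and $\theta'\le0$ whenever $\lambda\ell\le c_0$.*

*Proof.* Let $\xi_0=-\ln(1-z_0)$, which is at most $\lambda$, and let $\eta(u)=\ln(1-e^{-u})$. Note that $1-u/2\le u\eta'(u)\le1$. For $\theta\in[0,1/2]$, put
$$\xi=\frac{(\gamma+1)\lambda-\theta\xi_0}{1-\theta}\in[(\gamma+1)\lambda,\,2(\gamma+1)\lambda],\qquad x=1-e^{-\xi}.$$
With this choice, each negative signal contributes the same factor to both sides of (3). Each positive signal does so exactly when
$$H(\theta,\lambda):=\theta\ln z_0+(1-\theta)\eta(\xi)-\eta(\gamma\lambda)+\lambda=0.$$

As $\lambda\to0$, $H(0,\lambda)\to\ln(1+1/\gamma)$. Also,
$$\partial_\theta H=\ln z_0-\eta(\xi)+(\xi-\xi_0)\eta'(\xi)=-\ell+O(1).$$
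For small $c_0$ and large $\ell_0$, there is therefore a unique root $\theta$, and $\theta\asymp1/\ell$.

Next,
$$\lambda\,\partial_\lambda H=(\gamma+1)\lambda\eta'(\xi)-\gamma\lambda\eta'(\gamma\lambda)+\lambda=O(1).$$
Implicit differentiation gives $|\lambda\theta'|\lesssim1/\ell$. It follows that $d\ln x/d\ln\lambda=1+O(1/\ell+\lambda)$.

Finally, $(\gamma+1)\lambda=(1-\theta)\xi+\theta\xi_0\le(1-\theta/2)\xi$. Hence
$$\lambda\,\partial_\lambda H\le-\theta/2+(1+\gamma/2)\lambda.$$
This is negative when $\lambda\ell\le c_0$ and $c_0$ is small. Since $\theta'$ has the sign of $\partial_\lambda H$, the last claim follows. ∎

Summing (3) over the histories at which a policy stops, and applying Hölder's inequality, gives
$$\Pr(\tau\le F\mid\lambda)\le e^\lambda\Pr\nolimits_{z_0}(\tau<\infty)^{\theta}.\tag{4}$$

For the next two lemmas, suppose that $L$ exceeds a large constant and that
$$Tz_0\le\tfrac18,\qquad\lambda_1<\lambda_2\le c_0,\qquad\ell(\lambda_1)\ge\tfrac14\ln L,\qquad\Psi:=L\ln\frac{\ell(\lambda_2)}{\ell(\lambda_1)}\le L^2.\tag{5}$$
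Then $L^{\theta}=O(1)$ on $[\lambda_1,\lambda_2]$. Define a measure on this interval by
$$\mu(d\lambda)=b^{-\theta(\lambda)}\,\frac{L}{\ell(\lambda)}\,\frac{d\lambda}{\lambda}.$$
Note that $\int b^{\theta}d\mu=\Psi$.

For $1\le y\le t\le T$, put $\ell_y=\ln(y/(tz_0))\ge\ln8$. The binomial formula gives
$$\frac{\beta(t,y)}{\beta(t,y-1)}\le2e^{-\ell_y}\le\min\{\tfrac14,e^{-\ell_y/2}\},\qquad\beta(t,y)\ge\tfrac12e^{-y\ell_y},\qquad\beta(t,0)\ge\tfrac12.\tag{6}$$

**Lemma C.3 (Each date reaches little).** *Under (5), if $\tau$ uses a single date and $\Pr_{z_0}(\tau<\infty)\le L^2b$, then $\mathrm{cost}_\mu(\tau)=O(1)$.*

*Proof.* Let $t$ be the date, and put $r_y=\beta(t,y)/(L^2b)$. The policy treats an individual with $y^t=y$ with probability at most $\min\{1,1/r_y\}$. By (3),
$$\mathrm{cost}_\mu(\tau)\lesssim\sum_y\int_{\lambda_1}^{\lambda_2}\min\{r_y^\theta,r_y^{\theta-1}\}\,\mathrm{Bin}_x(t,y)^{1-\theta}\,\frac L\ell\,\frac{d\lambda}\lambda.\tag{7}$$

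First consider the terms with $\beta(t,y)>\sqrt b$, which include $y=0$. Here $r_y^{\theta-1}\le r_y^{-1/2}$, and these values form a geometrically dominated sum by (6). The terms contribute $O(Lb^{1/4}\Psi)=O(1)$.

For each remaining $y$, (6) gives $y\ell_y\ge L/3$. Change variables to $v=\ln(tx/y)$, so that $d\lambda/\lambda\le2\,dv$ and $\ell=\ell_y+v+O(1)$. Both $\ell/\ell_y$ and $\ell_y/\ell$ are then $O(1+|v|)$. Let $k$ be the least index with $r_k\le1$, or $t+1$ if there is none. By (6), $k\le L+1$. Put $j=|y-k|$. We bound the three factors in (7).

*The weight.* We have $L/\ell\le3y\ell_y/\ell\lesssim y(1+|v|)$.

*The binomial factor.* Write $\mathrm{Poi}_a$ for the Poisson mass function with mean $a$. Then
$$\mathrm{Bin}_x(t,y)=\mathrm{Poi}_{tx}(y)\,\frac{\mathrm{Poi}_{t(1-x)}(t-y)}{\mathrm{Poi}_t(t)},$$
and the fraction is $O(1)$ because $x\le1/2$. Stirling's formula gives $\mathrm{Bin}_x(t,y)\lesssim y^{-1/2}e^{-yg(v)}$, where $g(v)=e^v-1-v$. Since $y\le(L+1)(1+j)$,
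$$\mathrm{Bin}_x(t,y)^{1-\theta}\lesssim(1+j)^{1/4}\,y^{-1/2}e^{-yg(v)/2}.$$

*The minimum.* If $y<k$, it is at most $2^{1-j}$ by (6). If $y\ge k$, at least $j/2$ indices $i\in(k,y]$ have $i\ge y/2$, and hence $\ell_i\ge\ell_y/2$. Then (6) gives $r_y\le e^{-j\ell_y/8}$, so $r_y^\theta\le e^{-cj/(1+|v|)}$. In both cases the minimum is $O((1+|v|)^2/(1+j)^2)$.

The term indexed by $y$ is therefore at most a constant times
$$(1+j)^{-7/4}\sqrt y\int_{\mathbb R}(1+|v|)^3e^{-yg(v)/2}\,dv\lesssim(1+j)^{-7/4},$$
where we used $g(v)\gtrsim\min\{v^2,|v|\}$. Summing over $y$ completes the proof. ∎

**Lemma C.4 (Many dates reach a lot).** *Assume (5). Let $\sigma$ be the first time $t\le T/2$ with $\beta(t,y^t)\le b/L^2$. There is a constant $C_0\ge1$ such that:*

1. *$\Pr_{z_0}(\sigma<\infty)\lesssim b/L$.*
2. *If $\lambda\in[\lambda_1,\lambda_2]$ and $\lambda T\ge C_0(1+L/\ell)$, then $\Pr(\sigma\le F<T\mid\lambda)\gtrsim b^{\theta}$.*

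*Proof.* For $y\ge1$, $\beta(t,y)$ increases with $t$ on $[y,T]$. Also $\beta(t,0)\ge1/2$. So $\sigma$ stops only at a positive signal.

For each $y\ge1$, let $t_y$ be the last time in $[y,T/2]$ with $\beta(t_y,y)\le b/L^2$, if there is one. If $\sigma<\infty$, then $y^{t_y}\ge y$ for some $y$. By (6), this event has probability at most $2\min\{b/L^2,4^{-y}\}$ under $\Pr_{z_0}$. Summing over $y$ proves the first claim.

For the second claim, work under $\Pr_x$ and put $n=\lfloor T/2\rfloor$. For large $C_0$ we have $nx\ge\max\{16,8L/\ell\}$. By Chebyshev's inequality, $y^n\ge nx/2$ with probability at least $3/4$. In that case
$$\beta(n,y^n)\le(2ez_0/x)^{nx/2}\le e^{-\ell nx/4}\le b^2,$$
so $\sigma<\infty$. The averages $y^t/t$ form a reverse martingale, so by Doob's inequality they all stay at most $4x$ with probability at least $3/4$.

On the intersection of these two events,
$$\beta(\sigma,y^\sigma)=\beta(\sigma-1,y^\sigma-1)\,\frac{\sigma z_0}{y^\sigma}\ge\frac b{L^2}\cdot\frac{z_0}{4x}.$$
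Hence $\beta(\sigma,y^\sigma)^\theta\gtrsim b^\theta$ there.

For a history $h$ with $y$ positive signals in $t$ steps, the right side of (3) equals
$$\Pr\nolimits_x(h)\Big(\frac{\beta(t,y)}{\mathrm{Bin}_x(t,y)}\Big)^\theta\ge\Pr\nolimits_x(h)\,\beta(t,y)^\theta.$$
Summing over stopping histories gives $\Pr(\sigma\le F\mid\lambda)\gtrsim b^\theta$. The utility at $\sigma$ is at least $1/3$. ∎

### C.3 Statements about $G$-decaying priors

**Lemma C.5.** *For a $G$-decaying prior and $t\le T/2$,*
$$\mathbb E[u^t(p)\mid F\ge t,\ y^t=y]\ge\Big(\gamma+2+\frac{2G}{(y+1)T}\Big)^{-1}.$$

*Proof.* The ratio $f(p)/(1-p)^G$ is non-decreasing. The posterior therefore stochastically dominates the one obtained from the prior proportional to $(1-p)^G$. Under that prior, the posterior of $\tilde p$ is $\mathrm{Beta}(y+1,s)$ with $s=t-y+(t+G)/\gamma$. With $d=(T-t)/\gamma$, the posterior mean of $1-u^t(p)=(1-\tilde p)^d$ is
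$$\prod_{i=0}^y\frac{s+i}{s+i+d}\le\Big(1+\frac{(y+1)d}{s+y}\Big)^{-1}=\Big(1+\frac{(y+1)(T-t)}{(\gamma+1)t+G}\Big)^{-1}.$$
Rearranging and using $t\le T/2$ gives the claim. ∎

**Lemma C.6 (High hazards do not need many dates).** *There is a constant $A\ge8$ such that the following holds for all large $T$, with $\bar\lambda=A/\ln T$. If the prior has a non-increasing density $f$ and $\mathrm{cost}(\tau)\le b$, then*
$$\Pr\big(\tau\le F,\ \ \lambda\ge\bar\lambda,\ \ \sqrt T\le\tau\le T-2\sqrt T\big)\le10\,\mathrm{OPT}_1.$$

*Proof.* Let $a_\lambda(t,y)=e^{-\lambda t}\mathrm{Bin}_{z(\lambda)}(t,y)$. The active mass at time $t$ with $y^t=y$ and hazard in a set $S$ is $\int_Sa_\lambda(t,y)f\,d\lambda$, where $f$ is evaluated at $p=1-e^{-\lambda}$. Denote this mass by $M_-$, $M_+$ and $M_*$ for the sets $[0,T^{-1/2})$, $[T^{-1/2},\infty)$ and $[\bar\lambda,\infty)$, respectively.

We claim that for every $(t,y)$ with $\sqrt T\le t\le T-2\sqrt T$, there is a state $(t',y')$ with $t'\le T-\sqrt T$ such that
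$$M_-(t',y')\le M_-(t,y),\qquad M_+(t',y')\ge T^2M_*(t,y).\tag{8}$$

*Step 1: the claim implies the lemma.* If $\mathrm{OPT}_1\ge b/5$, there is nothing to prove. Otherwise let $\varphi=\Pr(\tau=t\mid y^t=y)$, so that $\varphi M_-(t,y)\le b$. Consider the one-time policy that treats a fraction $\varphi$ of the state $(t',y')$. Its welfare $W$ is at least $\varphi M_+(t',y')/2$, and its cost is at most $b+2W$. By (1) and (8), $\varphi M_*(t,y)\le10\,\mathrm{OPT}_1/T^2$. Now sum over the at most $T^2$ states.

*Step 2: locating the mass.* Put $x=y/t$ and $r=\gamma/(\gamma+1)$. The function $\lambda\mapsto a_\lambda(t,y)$ is log-concave. Its mode $\hat\lambda$ satisfies
$$(\gamma+1)\hat\lambda=\sum_{i\ge1}\frac{r^{i-1}x^i}{i},\qquad\text{so}\qquad\frac{x}{\gamma+1}\le\hat\lambda\le x.$$
Its logarithmic derivative is
$$(t+\gamma(t-y))\Big(\frac{e^{\gamma\hat\lambda}-1}{e^{\gamma\lambda}-1}-1\Big).$$
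This is at most $-t/2$ for $\lambda\ge2\hat\lambda$, and is $O(t)$ from above for $\lambda\ge\hat\lambda/2$.

Suppose $\hat\lambda\le\bar\lambda/4$. Shifting the integral by $\bar\lambda/2$ and using the monotonicity of $f$ gives $M_*(t,y)\le e^{-t\bar\lambda/4}M_+(t,y)$. So (8) holds with $(t',y')=(t,y)$.

Suppose from now on that $\hat\lambda>\bar\lambda/4$, so $x\ge A/(4\ln T)$. The mass above $\hat\lambda$ is $O(a_{\hat\lambda}f)$, with $f$ evaluated at $\hat\lambda$. The mass in $[\hat\lambda-1/T,\hat\lambda]$ is $\Omega(a_{\hat\lambda}f/T)$. With $S=[\bar\lambda/8,\hat\lambda]$, we obtain
$$M_*(t,y)\lesssim T\int_Sa_\lambda(t,y)f\,d\lambda.$$
It thus suffices to find $(t',y')$ for which $Q(\lambda)=a_\lambda(t',y')/a_\lambda(t,y)$ is at least $T^4$ on $S$ and at most $1$ on $(0,T^{-1/2})$.

*Step 3: choosing the later state.* Let
$$\Delta=\lceil\ln^4T\rceil,\qquad\Gamma=\ln\frac{\binom{t+\Delta}y}{\binom ty},\qquad n=\Big\lceil\frac{4\Gamma}{\ln T}\Big\rceil,\qquad(t',y')=(t+\Delta+n,\ y+n).$$
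With $x'=y/(t+\Delta)$, we have $-\Delta\ln(1-x')\le\Gamma\le\Delta\ln T$. Hence $\Gamma\gtrsim\ln^3T$ and $n\le\min\{4\Delta,5\Gamma/\ln T\}$. In particular, $t'\le T-\sqrt T$. Direct computation gives
$$Q(\lambda)=e^{\Gamma-(\gamma+1)\lambda\Delta}\prod_{i=1}^n\Big(e^{-\lambda}z(\lambda)\,\frac{t+\Delta+i}{y+i}\Big).$$
Since $\Delta+n=o(y)$, each fraction lies in $[1/(2x),2/x]$.

For $\lambda<T^{-1/2}$, each factor of the product is at most $T^{-1/4}$. So $Q\le1$.

For $\lambda=\omega\hat\lambda\in S$, we have $1/\ln T\le\omega\le1$, and each factor is $\Omega(\omega)$. Compare the series for $-\ln(1-x')$ and $(\gamma+1)\hat\lambda$. Since $x-x'=o(x^2)$, their difference is $\Omega(x^2)$. Hence $(\gamma+1)\hat\lambda\Delta\le(1-cx)\Gamma$ for some $c\le1/2$, and
$$\frac{\ln Q}{\Gamma}\ge cx+\frac{1-\omega}2-\frac{5(C+\ln(1/\omega))}{\ln T}.$$
The constants $c$ and $C$ do not depend on $A$, so we can choose $A$ to make $5C/\ln T\le cx/2$. On the range of $\omega$ we also have $\ln(1/\omega)\le2(1-\omega)\ln\ln T$. For large $T$, it follows that $\ln Q\ge cx\Gamma/2\gtrsim\ln^2T$. Thus $Q\ge T^4$. ∎

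## D Missing proofs

### Proof of Theorem 3.2

Apply Lemma C.1 with $\bar p=1$ and
$$k_j=\lceil8e\gamma L/a_j\rceil,\qquad a_j=\ln(KT/2^j).$$
Write $s=\ln(T/2^j)$, so that $a_j=\ln K+s$. Since $K\ge2$,
$$k_j\ge\frac{8e\gamma K}{1+2s}\ge2e\gamma Ke^{-s/2}.$$
For $p\le1/T$, this gives
$$\Pr(y^{2^j}\ge k_j\mid p)\le\Big(\frac{e\gamma e^{-s}}{k_j}\Big)^{k_j}\le2^{-k_j}e^{-k_ja_j/2}\le2^{-k_j}b.$$
Events with the same value of $k_j$ are nested. Summing over distinct values gives $\Pr(\sigma<\infty\mid p)\le b$, and the lemma yields $\mathrm{OPT}\le14\,\mathrm{OPT}(D)$.

It remains to bound $|D|\lesssim\sum_j\min\{2^j,k_j\}$. This sum is at most $T$, which settles the case $T\le2K$.

If $T>2K$, the indices with $2^j\le K$ contribute at most $2K$. For the other indices, the values $a_j$ lie in $[\ln2K,\ln T]$ and are spaced by $\ln2$. They contribute
$$O\Big(\ln T+L\int_{\ln K}^{\ln T}\frac{da}a\Big)=O(\Phi).$$
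Finally, $K\lesssim L\ln(\ln2K/\ln K)\le\Phi$. ∎

### Proof of Theorem 3.1

The upper bound follows from Theorem 3.2, inequality (2) and $\rho_m\le1/b$.

For the lower bound, we may assume that $T$ is large, since $\Phi\lesssim T$ and $\rho_m\ge1$. Let $C_2=(2C_0/c_0)^2$, where we take $c_0\le1$.

*Case 1: $T\ge C_2K$.* If $L$ is bounded or $\ln T>L^2$, then $\Phi\lesssim\ln T$ and Example 3.3 suffices. The same example handles the term $\ln T$ in general. It remains to show that $\rho_m\gtrsim(L/m)\ln(\ln T/\ln K)$ for some prior, when $L$ is large and $\ln T\le L^2$.

Choose
$$z_0=\frac1{TL^2},\qquad\lambda_1=\frac{2C_0K}T,\qquad\lambda_2=c_0.$$
Then $\ln K\le\ell(\lambda_1)\lesssim\ln K$, and $\tfrac12\ln(T/K)\le\ell(\lambda_2)-\ell(\lambda_1)\le\ln T$. So (5) holds and
$$\Psi\gtrsim L\ln\frac{\ln T}{\ln K}.$$
The hypothesis of Lemma C.4(2) holds throughout $[\lambda_1,\lambda_2]$.

Let the prior be $(b/\Psi)\mu$, with the remaining mass on the background type whose signal rate is $z_0$. The first part has mass at most $\sqrt b$.

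By Lemma C.4, $W(\sigma)\gtrsim(b/\Psi)\int b^\theta d\mu=b$ and $\mathrm{cost}(\sigma)\le b+3W(\sigma)$. So $\mathrm{OPT}\gtrsim b$ by (1).

A background individual survives the horizon with probability at least $1/2$. Any feasible one-time policy therefore has $\Pr_{z_0}(\tau<\infty)\le4b$. It earns at most $bTz_0\le b/\Psi$ from the background, and $O(b/\Psi)$ from the rest by Lemma C.3. By (2), $\rho_m\gtrsim\Psi/m$.

*Case 2: $T<C_2K$.* Let $K'=T/C_2$ and $b'=(K')^{-K'}>b$. At budget $b'$, the construction of Case 1 gives
$$\rho_m\gtrsim\frac{K'\ln K'}{m}\ln\Big(1+\frac{\ln C_2}{\ln K'}\Big)\gtrsim\frac Tm.$$

Give that population weight $b/b'$ and put the remaining mass on $p=0$. The policy $\sigma$ never treats the new type, so its cost and welfare both scale by $b/b'$. Any policy that is feasible for the new instance is feasible for the old one, and its welfare scales by the same factor. Hence $\rho_m\gtrsim T/m\gtrsim\Phi/m$ at budget $b$. ∎

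### Proof of Theorem 4.2

Write $\Lambda=\ln G$ and $R=(G/(m^2\Lambda))^{1/3}$.

**Upper bound.** Let $k\ge1$ be the least integer with $\Pr(F\ge2^J,\ y^{2^J}\ge k)\le b$.

If $k\ge2$, the whole budget can be spent at time $2^J$ on individuals with at least $k-1$ positive signals. If $k=1$, it can be spent on a lottery at time 1. In both cases, Lemma C.5 and $\mathrm{OPT}\le b$ give
$$\rho_m\lesssim1+\frac G{kT}.\tag{9}$$
This settles the cases where $G$ is bounded or $T\ge G$. If $T\le G^{1/4}$, then $\rho_m\le1+T/m\lesssim1+R$. So assume that $G$ is large and $G^{1/4}<T<G$.

We construct a calendar of $O(\sqrt{kT/\Lambda})$ dates that secures a constant fraction of $\mathrm{OPT}$. Use Lemma C.1 with $k_j=k$ for all $j$. Its hypothesis holds because individuals with $p\le1/T$ reach time $2^J$ with probability at least $1/2$.

- If $k\le\Lambda$, take $\bar p=1$. The calendar has $O(k\Lambda)=O(\sqrt{kT/\Lambda})$ dates.
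- If $k>\Lambda$, take $\bar p=\bar\lambda$ from Lemma C.6. Add the best single date and all dates outside $[\sqrt T,T-2\sqrt T]$. Lemma C.1 accounts for the optimal policy's welfare from hazards below $\bar\lambda$. Lemma C.6 and the added dates account for the rest. The number of dates is
$$O\Big(\sqrt T+\sum_j\sqrt{\bar\lambda2^jk}\Big)=O\big(\sqrt{kT/\Lambda}\big).$$

By (2), (9) and the inequality $\min\{u,v\}\le u^{1/3}v^{2/3}$,
$$\rho_m\lesssim1+\min\Big\{\frac G{kT},\ \frac1m\sqrt{\frac{kT}\Lambda}\Big\}\le1+R.$$

**Lower bound.** We may assume that $R$, and hence $G$, exceeds a large constant.

*Step 1: parameters.* For a small constant $\varepsilon\le1/6$, set
$$T=\lceil(Gm\Lambda^2)^{1/3}\rceil,\qquad k=\lceil T/\Lambda\rceil,\qquad L=\varepsilon T,\qquad b=e^{-L},$$
$$\lambda_0=2k/G,\qquad z_0=z(\lambda_0),\qquad\lambda_1=T^{-1/2},\qquad\lambda_2=c_0/\Lambda.$$
Then
$$G^{1/3}\le T\lesssim\sqrt{G\Lambda},\qquad k\asymp mR,\qquad Tz_0\asymp T\lambda_0\asymp1/R,\qquad z_0\ge1/G.$$
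On $[\lambda_1,\lambda_2]$ we have $\Lambda/6\le\frac12\ln T\le\ell\le\Lambda$. Thus (5) holds, and $\theta'\le0$ on this interval. Choose $\varepsilon$ small enough that the hypothesis of Lemma C.4(2) holds on $[\lambda_2/2,\lambda_2]$.

*Step 2: the prior.* Let $\lambda^\circ$ be the point of $[\lambda_1,\lambda_2]$ nearest to $\lambda$. Define two densities with respect to $p$:
$$f_0=Z^{-1}e^{-G(\lambda-\lambda_0)_+},\qquad f_1=T\,b^{-\theta(\lambda^\circ)}e^{-G(\lambda-\lambda_2)_+}.$$
Here $Z\asymp\lambda_0$ makes $f_0$ a probability density.

Both densities are $G$-decaying. For $f_1$, the logarithmic slope on $[\lambda_1,\lambda_2]$ is $L\theta'\le0$, and $|L\theta'|\lesssim T^{3/2}=o(G)$.

The total mass of $f_1$ is $e^{O(T/\Lambda)}=b^{-o(1)}$. On $[\lambda_1,\lambda_2]$, the measure $f_1\,dp$ is at most a constant times $\mu$.

Let the prior be $(b/k)f_1$ plus the multiple of $f_0$ that makes the total mass one. This prior is $G$-decaying, and $f_0$ has weight at least $1/2$.

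*Step 3: the background $f_0$.* Hazards in $[(1-1/T)\lambda_0,\lambda_0]$ have mass $\Omega(1/T)$. They survive the horizon with constant probability, and they give each history at least a quarter of its probability under $\Pr_{z_0}$. Every feasible policy therefore satisfies
$$\Pr\nolimits_{z_0}(\tau<\infty)\lesssim Tb,\qquad\text{and so}\qquad\Pr\nolimits_{z_0}(\tau<\infty)\le L^2b.\tag{10}$$

In the other direction, put $w(\lambda)=e^{G(\lambda-\lambda_0)_+/2}$. Concavity of $z$ gives $(z(\lambda)/z_0)^y\le w(\lambda)$ for $y\le k$. Histories with at most $k$ positive signals thus have likelihood ratio at most $2w(\lambda)$ relative to $\Pr_{z_0}$. Also,
$$\Pr(y^T\ge k\mid\lambda)\le(eTz_0/k)^kw(\lambda)\le G^{-k/3}w(\lambda)\le b^2w(\lambda).$$
Hence every policy satisfies
$$\Pr(\tau<\infty\mid\lambda)\le\big(2\Pr\nolimits_{z_0}(\tau<\infty)+b^2\big)w(\lambda).\tag{11}$$

The integral of $w$ against $f_0$ is $O(1)$, and the part from $\lambda>2\lambda_0$ is $O(e^{-k})$. Hazards below $2\lambda_0$ have utility at most $2T\lambda_0$. By (10) and (11), a feasible policy earns at most
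$$2T\lambda_0b+O(e^{-k}Tb)=O(b/R)$$
from the background.

*Step 4: one date reaches little of $f_1$.* Let $\tau$ be a feasible one-time policy. We show that $\mathrm{cost}_{f_1}(\tau)=O(1)$.

- Hazards in $[\lambda_1,\lambda_2]$ contribute $O(1)$ by (10) and Lemma C.3.
- For $\lambda>\lambda_2$, each history has likelihood ratio at most $(\lambda/\lambda_2)^T\le e^{G(\lambda-\lambda_2)/2}$ relative to $\lambda_2$, and survival is less likely. By (4) and (10), these hazards contribute $O(T/G)$.
- For $\lambda<\lambda_1$, let $y_0=\lceil L/(3\Lambda)\rceil$. If $y<y_0$, then $\beta(t,y)\ge z_0^y/2\ge b^{1/3}/2$. By (10), such a state is treated with probability at most $2L^2b^{2/3}$. Moreover,
$$\Pr(y^T\ge y_0\mid\lambda)\le(e\gamma T\lambda_1/y_0)^{y_0}\le T^{-y_0/3}\le b^{1/27}.\tag{12}$$
Since $f_1$ has mass $b^{-o(1)}$, these hazards contribute $o(1)$.

Splitting a policy by its dates and adding the background gives
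$$\mathrm{OPT}_m\lesssim b/R+mb/k\lesssim b/R.$$

*Step 5: the over-time optimum.* Take $\sigma$ from Lemma C.4. Hazards in $[\lambda_2/2,\lambda_2]$ alone give
$$W(\sigma)\gtrsim(b/k)\,T\lambda_2\gtrsim b.$$

We bound the cost of $\sigma$ in three parts. By (11) and Lemma C.4(1), it spends at most $b$ on the background. It stops only when $y^t\ge y_0$, so by (12) it spends at most $b$ on the part of $f_1$ with $\lambda<\lambda_1$. Its remaining treatments have utility at least $1/3$.

Thus $\mathrm{cost}(\sigma)\le2b+3W(\sigma)$, and (1) gives $\mathrm{OPT}\gtrsim b$. Together with Step 4, this yields $\rho_m\gtrsim R$. ∎
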